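\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Proof of the Uncertainty-size Limit Law\\
for Factor-based Mean-variance Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Yang, Shang and Zhu (2024) select the radius of a Wasserstein uncertainty
set from the limit law of a profile statistic. We derive the limit of this
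statistic by working directly with displacements of the data. H\"older's
inequality gives a lower bound, and a linear problem followed by one affine
rescaling gives a matching upper bound. The proof needs neither duality for the
moment problem nor localization of Lagrange multipliers. It covers every norm
and stationary ergodic factors, and uses second moments instead of fourth. It
also shows that the limit as originally printed is incorrect: a constant is off
by a factor of four, and a matrix variable must be symmetric. We prove the
corrected theorem and give its closed form for the Euclidean cost. A brief
proof of the penalized reformulation of the portfolio problem is included.
\end{abstract}

\section{Introduction}\label{sec:intro}

An investor following \citet{markowitz} allocates wealth among $p$ assets with
return vector $r_t$ by solving
\begin{equation}
\min_{w}\ w^\top\Var_{\PP^*}(r_t)w
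\qquad\text{s.t.}\quad w^\top\mathbf 1_p=1,\quad
\E_{\PP^*}(w^\top r_t)\ge\overline\alpha ,
\end{equation}
where $\PP^*$ is the true law and $\overline\alpha$ is a required return.
Because $\PP^*$ is unknown, \citet{bcz} (hereafter, BCZ) guard against all laws
in a Wasserstein ball around the empirical measure. \citet{wysz} (hereafter,
WYSZ) handle large $p$ by placing the ball on a fixed number of common factors.
Their Theorem~1, deduced from propositions of BCZ, rewrites the robust problem
as a penalized one. Their Theorem~2 states the limit law of a profile statistic
$\RT$, whose quantiles determine the size $\delta$ of the ball. The learning of
$\delta$ rests on this second result, and we regard it as their main theorem.

The arguments we know for limit laws of this kind with a general norm follow
\citet{bkm}. One checks a Slater condition, dualizes a moment problem by the
theorem of \citet{isii}, confines the rescaled multipliers to a compact set,
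and passes to the limit in a nested optimization. BCZ take this route. So do
WYSZ, who refer to BCZ for the removal of the quadratic remainder. The
higher-order theory of \citet{lin}, for independent data and Mahalanobis costs,
also expands the dual problem.

In this paper, we bound $\RT$ directly from both sides. First, we obtain an
almost sure equivalent of $\RT$ that depends on the data only through the
sample mean, so that the limit law follows from Slutsky's theorem. The tools
are the ergodic theorem, H\"older's inequality and the finite-dimensional
Hahn--Banach theorem, and the argument takes about a page. Second, we show that
Theorem~2 of WYSZ is false as printed, already for one standard normal factor.
What we prove is therefore its corrected form, for the same statistic, for all
of their cost functions, and under weaker assumptions. Third, we compare the
two formulas and find that four times their radius is asymptotically valid. We
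do not revisit their Theorems~3--5, which concern estimation with latent factors.

Our argument borrows from several sources. The form of the corrected limit is
the one suggested by Theorem~3 of \citet{bkm}, which treats independent data
and fixed moment equations; here the data are dependent and the equations
involve the sample. \citet{bartl} use displacements and H\"older's inequality
to differentiate a robust value in the radius. The treatment of minimum-norm
problems by Hahn--Banach, and Lyusternik's idea of solving linearized
constraints and then correcting the error, are classical
\citep[see][]{luenberger}. Our simplification comes from the fact that the
correction is here a single explicit affine map. For the Euclidean cost alone,
the bound of \citet{gelbrich}, which is attained by an affine map, expresses
$\RT$ through matrix square roots, and one could then use a second-order delta
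method as in \citet{rippl}. Finally, short derivations of the penalized
reformulation are already known \citep[see, e.g.,][]{wlm}. The one we include
uses the dual representation of a risk measure in the manner of \citet{ppw} and
\citet{wozabal}, and we claim no novelty for it.

Section~\ref{sec:method} describes the model and its reformulation.
Section~\ref{sec:uq} states the limit theorem and compares it with the printed
version, and Section~\ref{sec:concl} concludes. Proofs are collected in the
Appendix.

Throughout, $\|\cdot\|_\iota$ and $\|\cdot\|_q$ are the $l_\iota$ and $l_q$
norms on $\R^K$, where $1\le\iota\le\infty$ and $1/\iota+1/q=1$. Any norm and
its dual may be used in their place. We write $\|\cdot\|_F$ for the Frobenius
norm and $\mathbb S^K$ for the symmetric $K\times K$ matrices. For a random
vector $V$ we put $\nn{V}_\iota=(\E\|V\|_\iota^2)^{1/2}$, and similarly for
other norms. H\"older's inequality then reads
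$|\E(Y^\top V)|\le\nn{Y}_q\nn{V}_\iota$.

\section{Methodology}\label{sec:method}

Let $r_t=BF_t+e_t$, where $B$ is a $p\times K$ loading matrix, $F_t\in\R^K$ is
the factor vector with $K$ fixed, and the error $e_t$ has covariance
$\Sigma_e^*$. Let $\PP_T$ be the empirical law of $F_1,\dots,F_T$. Denote by
$D_c(\PP,\PP_T)$ the infimum of $\E\|U-X\|_\iota^2$ over all couplings of
$U\sim\PP$ and $X\sim\PP_T$, and set
$\mathcal U_\delta=\{\PP:D_c(\PP,\PP_T)\le\delta\}$ for $\delta\ge0$. Given a
lowest acceptable return $\rho$, the problem of WYSZ is
\begin{equation}\label{eq:robust}
\begin{gathered}
\min_w\ \max_{\PP\in\mathcal U_\delta}\
w^\top\big[B\Var_\PP(F_t)B^\top+\Sigma_e^*\big]w\\
\text{s.t.}\quad w^\top\mathbf 1_p=1,\quad
\min_{\PP\in\mathcal U_\delta}\E_\PP(w^\top BF_t)\ge\rho .
\end{gathered}
\end{equation}
The inner optimizations have closed forms, which gives their Theorem~1.

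\begin{theorem}\label{thm:reform}
Problem \eqref{eq:robust} has the same objective function and feasible set as
\begin{equation}\label{eq:penalized}
\begin{gathered}
\min_w\ \Big(\sqrt{w^\top B\Var_{\PP_T}(F_t)B^\top w}
+\sqrt\delta\,\|B^\top w\|_q\Big)^2+w^\top\Sigma_e^*w\\
\text{s.t.}\quad w^\top\mathbf 1_p=1,\quad
w^\top B\,\E_{\PP_T}(F_t)\ge\rho+\sqrt\delta\,\|B^\top w\|_q .
\end{gathered}
\end{equation}
\end{theorem}

Thus $\sqrt\delta$ is the weight of a penalty on the factor exposure
$B^\top w$. We now turn to its selection.

\section{Uncertainty Quantification}\label{sec:uq}

\subsection{Choice of $\delta$}

Write $\mu=\E_{\PP^*}(F_t)$, $\Sigma=\Var_{\PP^*}(F_t)$ and
$\tilde\Sigma=\Sigma+\mu\mu^\top$, and let $\mu_T=\E_{\PP_T}(F_t)$ and
$\cS=\E_{\PP_T}(F_tF_t^\top)$. WYSZ take $\delta$ to be a quantile of
\begin{equation}\label{eq:RT}
\RT=\inf\big\{D_c(\PP,\PP_T):\ \E_\PP(F_t)=\mu,\ \
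\E_\PP(F_tF_t^\top)=\cS\big\},
\end{equation}
where $\inf\emptyset=\infty$. They denote this statistic by
$\RT(\lambda_T,\mu_f^*,\cS)$ and list a third constraint,
$2\phi_f^{*\top}(\cS-\mu\mu^\top)\phi_f^*=\lambda_T$, where $\phi_f^*$ is the
minimum variance portfolio of the factors. That equation is the definition of
$\lambda_T$, so it places no restriction on $\PP$.

We work under two assumptions.

\begin{assumption}\label{as:ergodic}
The process $\{F_t\}$ is stationary and ergodic,
$\E_{\PP^*}\|F_t\|_2^2<\infty$, and $\Sigma$ is positive definite.
\end{assumption}

\begin{assumption}\label{as:clt}
$\sqrt T(\mu_T-\mu)\overset{d}{\to}Z_0\sim N(0,V_g)$, with $V_g$ positive
definite.
\end{assumption}

Both are contained in Assumptions~1--3 of WYSZ, which also require fourth
moments. For $z\in\R^K$, define
\begin{equation}\label{eq:L}
L(z)=\sup_{\zeta\in\R^K}\Big\{\zeta^\top z-\frac14
\inf_{\Gamma\in\mathbb S^K}\E_{\PP^*}\|\Gamma F_t+\zeta\|_q^2\Big\}.
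\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:ergodic}, $\sqrt L$ is a norm on $\R^K$ and, as
$T\to\infty$,
\begin{equation}\label{eq:as}
\RT=(1+o(1))\,L(\mu_T-\mu)\qquad\text{almost surely}.
\end{equation}
If Assumption~\ref{as:clt} also holds, then $T\RT\overset{d}{\to}L(Z_0)$.
When $q=2$, in orthonormal coordinates for which
$\Sigma=\mathrm{diag}(s_1,\dots,s_K)$,
\begin{equation}\label{eq:euclid}
L(z)=\|z\|_2^2+\frac12\sum_{i,j=1}^K\frac{(z_i\mu_j+z_j\mu_i)^2}{s_i+s_j}.
\end{equation}
\end{theorem}

The first term in \eqref{eq:euclid} is the cost of translating the data by $z$.
The second is the cost of restoring the second moments afterwards.

\subsection{Comparison with the Printed Limit}

Theorem~2 of WYSZ asserts that $T\RT\overset{d}{\to}L_0(Z_0)$, where
\begin{equation}\label{eq:L0}
L_0(z)=\sup_{\zeta\in\R^K}\Big\{\zeta^\top z-
\inf_{\Gamma\in\R^{K\times K}}\E_{\PP^*}\|\Gamma F_t+\zeta\|_q^2\Big\}.
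\end{equation}
The next result relates this function to \eqref{eq:L}. Part (b) is their
evaluation of \eqref{eq:L0}, which is correct.

\begin{prop}\label{prop:compare}
Let Assumption~\ref{as:ergodic} hold.
\begin{itemize}
\item[(a)] $L\le4L_0$, with equality if $K=1$ or $\mu=0$.
\item[(b)] If $q=2$, then
$4L_0(z)=\|z\|_2^2/(1-\mu^\top\tilde\Sigma^{-1}\mu)$.
\item[(c)] Let $q=2$ and $\tilde\Sigma=I_K$, so that $m=\|\mu\|_2^2<1$. Let
$z_\parallel$ be the orthogonal projection of $z$ on the span of $\mu$, and
$z_\perp=z-z_\parallel$. Then
\begin{equation}\label{eq:normalized}
L(z)=\frac{\|z_\parallel\|_2^2}{1-m}+\frac{\|z_\perp\|_2^2}{1-m/2},
\qquad\text{whereas}\qquad 4L_0(z)=\frac{\|z\|_2^2}{1-m}.
\end{equation}
\end{itemize}
\end{prop}

By part (c), changing the constant alone does not repair the printed limit.

\begin{remark}\label{rem:counter}
The printed limit can be refuted without Theorem~\ref{thm:main}. Let $q=2$ and
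let the $F_t$ be independent $N(0,I_K)$ vectors, which satisfy
Assumptions~1--3 of WYSZ. By Jensen's inequality, moving the mean from $\mu_T$
to $0$ costs at least $\|\mu_T\|_2^2$. Hence
$T\RT\ge T\|\mu_T\|_2^2\sim\chi_K^2$ for every $T$, while
$L_0(Z_0)\sim\chi_K^2/4$.

The discrepancies come from two steps of their proof. The supremum over $v$ of
$(2\Lambda F_t+\zeta)^\top v-\|v\|_\iota^2$ is evaluated there as
$\|\Lambda F_t+\zeta\|_q^2$, but it equals $\|\Lambda F_t+\zeta/2\|_q^2$. Also,
the identity $\tr(\Lambda(F_tv^\top+vF_t^\top))=2\,\tr(\Lambda F_tv^\top)$ is
applied to all matrices $\Lambda$, although it requires symmetry.
\end{remark}

\subsection{Implementation}

Fix $\alpha_0\in(0,1)$ and let $T\delta$ be the $1-\alpha_0$ quantile of
$L(Z_0)$. This law has no atoms, because $\sqrt L$ is a norm and $Z_0$ has a
density. Theorem~\ref{thm:main} therefore gives
$\PP^*(\RT\le\delta)\to1-\alpha_0$. WYSZ normalize the factors so that
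$\tilde\Sigma=I_K$, and for $q=2$ the quantile can then be simulated from
\eqref{eq:normalized}.

By Proposition~\ref{prop:compare}(a), four times the radius obtained from
$L_0(Z_0)$ gives the event $\{\RT\le\delta\}$ a limiting probability of at
least $1-\alpha_0$. Without the factor four, in the example of
Remark~\ref{rem:counter} at the nominal level $95\%$, that probability is about
$67\%$ for $K=1$ and $1-0.05^{1/4}\approx53\%$ for $K=2$.

\section{Conclusion}\label{sec:concl}

The profile statistic that sets the uncertainty size is almost surely
equivalent to a squared norm of the error in the sample mean. The reason is
that its constraints are linear in the displacement up to a quadratic term,
which an affine rescaling removes at negligible cost. This gives a short proof
of the limit law for every norm and corrects the formula used to select the
radius.

\appendix
\section{Proofs of the Main Results}

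Fix the sample. On $(0,1]$ with Lebesgue measure, let $X$ equal $F_t$ on
$((t-1)/T,t/T]$, so that $X\sim\PP_T$. The symbol $\E$ without a subscript
means integration over $(0,1]$. Every Borel law on $\R^K$ is an image of the
uniform law on an interval, so every coupling with first marginal $\PP_T$ is
the law of some pair $(X,X+V)$. Optimal couplings exist for nonnegative
continuous costs on $\R^K\times\R^K$ \citep[Theorem~4.1]{villani}. Hence
\begin{equation}\label{eq:displace}
D_c(\PP,\PP_T)=\min\big\{\nn{V}_\iota^2:\ X+V\sim\PP\big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:reform}}

Put $a=B^\top w$ and choose $u$ with $\|u\|_\iota=1$ and $a^\top u=\|a\|_q$.
For any real random variable $\xi$ with $\E\xi^2=1$,
\begin{equation}\label{eq:support}
\max_{\nn{V}_\iota\le\sqrt\delta}\E\big[\xi\,a^\top(X+V)\big]
=\E(\xi\,a^\top X)+\sqrt\delta\,\|a\|_q ,
\end{equation}
by H\"older's inequality, with the maximum attained at $V=\sqrt\delta\,\xi u$.
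Taking $\xi=-1$ shows that the smallest mean over $\mathcal U_\delta$ is
$a^\top\mu_T-\sqrt\delta\|a\|_q$. The standard deviation of a square-integrable
$Y$ is $\mathrm{sd}(Y)=\max\{\E(\xi Y):\E\xi=0,\ \E\xi^2=1\}$. Maximizing
\eqref{eq:support} over these $\xi$ shows that the largest standard deviation
is $\mathrm{sd}(a^\top X)+\sqrt\delta\|a\|_q$. Substituting both values in
\eqref{eq:robust} gives \eqref{eq:penalized}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: norms.}
For $\theta=(\Gamma,\zeta)\in\mathbb S^K\times\R^K$, let
\[
n(\theta)=\big(\E_{\PP^*}\|\Gamma F_t+\zeta\|_q^2\big)^{1/2},\qquad
n_T(\theta)=\nn{\Gamma X+\zeta}_q .
\]
If $n(\theta)=0$, then $\Gamma\Sigma\Gamma=0$, so $\Gamma=0$ and then
$\zeta=0$. Thus $n$ is a norm, the sphere $\{n=1\}$ is compact, and
\[
\ell(z)=\max_{n(\theta)=1}\zeta^\top z
\]
is a norm on $\R^K$. Maximizing $\zeta^\top z-n(\theta)^2/4$ along each line
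through the origin gives $L=\ell^2$.

By the ergodic theorem, almost surely $\mu_T\to\mu$, $\cS\to\tilde\Sigma$, and
$n_T(\theta)\to n(\theta)$ for all $\theta$ with rational entries. Fix such a
sample path, and let $C$ denote constants independent of $T$. Since
$n_T\le C(1+\tr\,\cS)^{1/2}n$, the seminorms $n_T$ have a common Lipschitz
constant. Their convergence is therefore uniform on $\{n=1\}$, that is,
\begin{equation}\label{eq:norms}
(1-\varepsilon_T)\,n\le n_T\le(1+\varepsilon_T)\,n,\qquad\varepsilon_T\to0 .
\end{equation}
Put $d=\mu-\mu_T\to0$ and $A=\cS-\mu\mu^\top\to\Sigma$. Take $T$ so large that
$\varepsilon_T<1$ and $A$ is positive definite. By \eqref{eq:RT} and
\eqref{eq:displace}, $\sqrt{\RT}$ is the infimum of $\nn{V}_\iota$ subject to
\begin{equation}\label{eq:constraints}
\E V=d,\qquad \E(XV^\top+VX^\top)+\E(VV^\top)=0 .
\end{equation}

\paragraph{Step 2: lower bound.}
Let $V$ satisfy \eqref{eq:constraints} and let $n(\theta)=1$. Pair the first
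constraint with $\zeta$ and the second with the symmetric matrix $\Gamma/2$.
Adding the results gives
\[
\zeta^\top d=\E\big[(\Gamma X+\zeta)^\top V\big]+\tfrac12\E(V^\top\Gamma V)
\le(1+\varepsilon_T)\nn{V}_\iota+C\nn{V}_\iota^2 ,
\]
by H\"older's inequality, \eqref{eq:norms} and the boundedness of $\{n=1\}$.
Take the maximum over $\theta$ and the infimum over $V$ to obtain
\begin{equation}\label{eq:lower}
\ell(d)\le(1+\varepsilon_T)\sqrt{\RT}+C\,\RT .
\end{equation}

\paragraph{Step 3: upper bound.}
We first solve \eqref{eq:constraints} without its quadratic term. Consider the
$KT$-dimensional space of $\R^K$-valued functions that are constant on each of
the $T$ intervals, with norm $\nn{\cdot}_q$. Under the pairing $\E(Y^\top V)$,
its dual is the same space with norm $\nn{\cdot}_\iota$. By \eqref{eq:norms},
\[
|\zeta^\top d|\le\ell(d)\,n(\theta)\le b\,\nn{\Gamma X+\zeta}_q,
\qquad\text{where } b=\frac{\ell(d)}{1-\varepsilon_T}\to0 .
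\]
So $\Gamma X+\zeta\mapsto\zeta^\top d$ is a well-defined linear functional of
norm at most $b$ on a subspace. The Hahn--Banach theorem extends it with the
same norm. This yields $V$ with $\nn{V}_\iota\le b$ and
$\E[(\Gamma X+\zeta)^\top V]=\zeta^\top d$ for all $\theta$, which means
\[
\E V=d,\qquad\E(XV^\top+VX^\top)=0 .
\]
Hence $X+V$ has mean $\mu$ and covariance $A+W$, where $W=\E(VV^\top)$ is
positive semidefinite and $\|W\|_F\le Cb^2$. We remove $W$ by rescaling. Let
\[
\eta=(A+W)^{-1/2}(X+V-\mu),\qquad U=\mu+A^{1/2}\eta .
\]
Since $\eta$ has mean zero and identity covariance, $\E U=\mu$ and
$\E(UU^\top)=\cS$ exactly, so the law of $U$ is feasible in \eqref{eq:RT}.
For the same reason,
\[
\nn{U-(X+V)}_2=\big\|A^{1/2}-(A+W)^{1/2}\big\|_F .
\]
This is at most $Cb^2$ for large $T$, because $A$ and $A+W$ tend to $\Sigma$
and the matrix square root is smooth near a positive definite matrix. The
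triangle inequality now gives
\begin{equation}\label{eq:upper}
\sqrt{\RT}\le\nn{U-X}_\iota\le b+Cb^2=(1+o(1))\,\ell(d).
\end{equation}

In particular $\RT\to0$, so \eqref{eq:lower} becomes
$\ell(d)\le(1+o(1))\sqrt{\RT}$. Together with \eqref{eq:upper}, this proves
\eqref{eq:as}. By homogeneity,
$T\RT=(1+o(1))\,L(\sqrt T(\mu_T-\mu))$ almost surely. Under
Assumption~\ref{as:clt}, the continuous mapping theorem and Slutsky's theorem
give $T\RT\overset{d}{\to}L(Z_0)$.\footnote{The statistic $\RT$ is measurable.
It is infinite outside the closed set of samples for which $A$ is positive
semidefinite. On that set it is the infimum of $\nn{\mu+A^{1/2}\eta-X}_\iota^2$
over all $\eta$ with mean zero and identity covariance, hence an infimum of
continuous functions of the sample.}

\paragraph{The case $q=2$.}
In the stated coordinates, define $G\in\mathbb S^K$ by
$G_{ij}=-(z_i\mu_j+z_j\mu_i)/(s_i+s_j)$, and let $v=z+G(F_t-\mu)$. Then
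\[
\E_{\PP^*}v=z,\qquad
\E_{\PP^*}(vF_t^\top+F_tv^\top)=z\mu^\top+\mu z^\top+G\Sigma+\Sigma G=0 .
\]
Thus $\zeta^\top z=\E_{\PP^*}[(\Gamma F_t+\zeta)^\top v]$ for every $\theta$.
As $v$ itself has the form $\Gamma F_t+\zeta$ with $\Gamma$ symmetric, the
Cauchy--Schwarz bound on this expression is attained. Therefore
\[
\ell(z)^2=\E_{\PP^*}\|v\|_2^2=\|z\|_2^2+\tr(G\Sigma G)
=\|z\|_2^2+\tfrac12\sum_{i,j}(s_i+s_j)G_{ij}^2 ,
\]
which is \eqref{eq:euclid}. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:compare}}

(a) Replacing $(\Gamma,\zeta)$ by $(\Gamma,\zeta)/4$ in \eqref{eq:L0} shows that
$4L_0$ is given by \eqref{eq:L} with $\R^{K\times K}$ in place of
$\mathbb S^K$. Hence $L\le4L_0$. If $K=1$, the two sets of matrices coincide.
If $\mu=0$, both infima are attained at $\Gamma=0$, by Jensen's inequality.

(b) Least squares in each row of $\Gamma$ shows that the infimum in
\eqref{eq:L0} is $(1-\mu^\top\tilde\Sigma^{-1}\mu)\|\zeta\|_2^2$. The
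coefficient equals $(1+\mu^\top\Sigma^{-1}\mu)^{-1}>0$, and maximizing over
$\zeta$ gives the formula.

(c) Choose orthonormal coordinates with $\mu=(\sqrt m,0,\dots,0)^\top$. Then
$\Sigma=\mathrm{diag}(1-m,1,\dots,1)$, and \eqref{eq:euclid} becomes
\[
L(z)=\|z\|_2^2+\frac{m}{1-m}\,z_1^2+\frac{m}{2-m}\sum_{j\ge2}z_j^2 .
\]
This is the first formula in \eqref{eq:normalized}. The second follows from
(b). \hfill$\Box$

\end{document}
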